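\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ban}{\mathcal{B}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Cmed}{C^{\mathrm{med}}}
\newcommand{\Sfin}{\Sigma_{\mathrm{fin}}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Universal Consistency of $k$-Medoids in Complete Geodesic Spaces Requires Local Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaffe's asymptotic theory of clustering extends Pollard's consistency theorem to infinite-dimensional spaces and to adaptive procedures such as $k$-medoids.
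We determine how far these two extensions can be combined.
On a complete separable geodesic space, and for any number of clusters and any exponent $p\ge1$, the population medoids admit a universally consistent estimator if and only if the space is locally compact.
Otherwise, \emph{every} estimator fails for some distribution with bounded support and a unique set of medoids.
This impossibility persists when medoids are defined through the weak support, which corrects a claim in that theory.
In infinite-dimensional separable Banach spaces and in Wasserstein spaces, it persists even when the support is known: by varying the mass of a single atom, one can make the unique set of medoids encode an arbitrary bounded Borel function.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When clustering curves or probability distributions, one often wants each cluster to be represented by an actual observation.
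For data $Y_1,\ldots,Y_n$ in a metric space $(\X,d)$, an integer $k\in\N:=\{1,2,\ldots\}$, and an exponent $p\ge1$, this leads to the \emph{$(k,p)$-medoids} problem \cite{KR}:
\begin{equation}\label{eqn:emp}
\begin{cases}
\text{minimize}&\frac1n\sum_{i=1}^n\min_{x\in S}d^p(x,Y_i)\\
\text{subject to}&S\subseteq\{Y_1,\ldots,Y_n\}\text{ and }1\le\#S\le k.
\end{cases}
\end{equation}
This problem always has a solution and uses only pairwise distances, which makes it attractive in spaces where means are hard to compute.

Jaffe \cite{Jaffe} developed a theory of consistency which generalizes Pollard's theorem on $k$-means \cite{Pollard} in two ways.
Its geometric part replaces compactness of balls by a notion of weak convergence, and so covers uniformly convex Banach spaces and the Wasserstein space.
Its adaptive part lets the feasible set of centers depend on the data.
The two parts are combined in \cite[Subsection~4.1]{Jaffe} to assert that \eqref{eqn:emp} is strongly consistent without the local compactness assumed in earlier work \cite{AJ}.

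We show that local compactness cannot be removed for any complete separable geodesic space, and that replacing \eqref{eqn:emp} by a different procedure does not help.
Subsection~\ref{subsec:variants} describes the two population problems that \eqref{eqn:emp} might estimate, Subsection~\ref{subsec:results} states our results, and Subsection~\ref{subsec:lit} discusses earlier work.

\subsection{Variants of the population problem}\label{subsec:variants}

Throughout, $(\X,d)$ is complete and separable.
For a finite Borel measure $\mu$ with finite $p$th moment, write
\[
W_p(S,\mu):=\int_\X\min_{x\in S}d^p(x,y)\diff\mu(y),
\]
and let $C_p(\mu,k,R)$ be the collection of minimizers of $W_p(\,\cdot\,,\mu)$ among sets $S\subseteq R$ with $1\le\#S\le k$.
The data are independent samples from a probability measure $\mu$, and $\bar\mu_n$ is their empirical measure.

\medskip\noindent\textbf{Metric support.}
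The usual population problem \cite{AJ,EJ,JaffeV1} is
\[
\Cmed_{k,p}(\mu):=C_p(\mu,k,\supp(\mu)).
\]
We call its elements the \emph{sets of medoids} of $\mu$.
The solutions of \eqref{eqn:emp} are the elements of $\Cmed_{k,p}(\bar\mu_n)$.

\medskip\noindent\textbf{Weak support.}
Following \cite{Jaffe}, a \emph{weak convergence} is a Hausdorff topology $\tau$, which we take to be weaker than the metric topology, with three properties:
\begin{itemize}
\item[(W1)] every bounded sequence has a $\tau$-convergent subsequence;
\item[(W2)] if $x_n\to x$ in $\tau$, then $d(x,y)\le\liminf_n d(x_n,y)$ for every $y$;
\item[(W3)] if $x_n\to x$ in $\tau$ and $d(x_n,y)\to d(x,y)$ for some $y$, then $d(x_n,x)\to0$.
\end{itemize}
The population problem used in \cite{Jaffe} is $C_p(\mu,k,\supp^\tau(\mu))$.
Here $\supp^\tau(\mu)$ is the set of points all of whose $\tau$-open neighborhoods have positive measure; equivalently, it is the $\tau$-closure of $\supp(\mu)$.

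\medskip
Empirical medoids can miss either target, already for $\X=\ell^2$, $k=1$, and $p=2$.

\begin{example}\label{ex:sphere}
Let $\tau$ be the weak topology, and let $\mu$ be the law of $G/\|G\|$ for a Gaussian vector $G$ of full support.
Then $\supp(\mu)$ is the unit sphere and $\supp^\tau(\mu)$ is the unit ball.
The minimizer over $\supp^\tau(\mu)$ is therefore the mean of $\mu$, which has norm less than $1$, while every empirical medoid has norm $1$.
The step of \cite{Jaffe} that fails is Lemma~11, which asserts that every point of $\supp^\tau(\mu)$ is a $d$-limit of data points.
\end{example}

\begin{example}\label{ex:decoy}
Let $e_0,e_1,\ldots$ be orthonormal and set $r_j:=(1+2^{-j})^{1/2}$.
Let $\mu$ put mass $1/3$ at $e_0$, mass $1/6$ at $-2e_0$, and mass $cj^{-2}$ at each of $\pm r_je_j$ for $j\ge1$, where $c$ is a normalizing constant.
The mean is $0$, so $e_0$ is the unique medoid.
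An empirical medoid minimizes $\|x\|^2-2\langle x,\bar Y_n\rangle$ over the sample, where $\bar Y_n$ is the sample mean.
For $j=\lceil\log_2n\rceil$, both of $\pm r_je_j$ are observed with probability tending to one, and one of them gives a value at most $1+1/n$.
By the central limit theorem, the value at $e_0$ exceeds $1+1/n$ with probability tending to $1/2$.
When both events occur, every empirical medoid is at distance at least $\sqrt2$ from $e_0$.
\end{example}

These examples concern one procedure in one space.
They leave open whether a regularized procedure would succeed, and whether other infinite-dimensional geometries behave better.

\subsection{Statement of results}\label{subsec:results}

An \emph{estimator} is any sequence $T_n=T_n(Y_1,\ldots,Y_n)$ of measurable, possibly randomized, maps into the non-empty compact subsets of $\X$ with the Hausdorff metric $\dH$.
It is \emph{consistent for $S$ at $\mu$} if $\dH(T_n,S)\to0$ in probability under $\mu$.
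No rate and no uniformity in $\mu$ is required.

The space is \emph{geodesic} if any two points are joined by an isometric image of an interval, and \emph{Heine--Borel} if its closed balls are compact.
By the Hopf--Rinow theorem \cite[Section~2.5]{BBI}, a complete geodesic space is Heine--Borel if and only if it is locally compact.

\begin{theorem}\label{thm:dichotomy}
Let $(\X,d)$ be a complete separable geodesic space, and fix $k\in\N$ and $p\ge1$.
The following are equivalent:
\begin{itemize}
\item[(i)] $(\X,d)$ is Heine--Borel.
\item[(ii)] For every probability measure $\mu$ with finite $p$th moment, $\Cmed_{k,p}(\mu)$ is non-empty and
\[
\max_{S_n\in\Cmed_{k,p}(\bar\mu_n)}\ \inf_{S\in\Cmed_{k,p}(\mu)}\dH(S_n,S)\to0\quad\text{almost surely.}
\]
\item[(iii)] Some estimator is consistent for the set of medoids at every $\mu$ which has bounded, countable support and exactly one set of medoids.
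\end{itemize}
\end{theorem}

That (i) implies (ii) is known \cite{JaffeV1}.
Our contribution is that (iii) implies (i).
Some hypothesis like the existence of geodesics is needed: in a countably infinite set with all distances equal to $1$, the medoids are the $k$ heaviest atoms, and (ii) holds.

Passing to the weak support does not change the conclusion.

\begin{theorem}\label{thm:weak}
Let $(\X,d)$ be a complete separable geodesic space which is not Heine--Borel, let $\tau$ be a weak convergence on it, and fix $k\in\N$ and $p\ge1$.
For every estimator there is a probability measure $\mu$ with bounded, countable support such that $C_p(\mu,k,\supp^\tau(\mu))$ has exactly one element and the estimator is not consistent for it at $\mu$.
\end{theorem}

Both proofs exploit parts of the support that have not yet been observed, so one might expect the difficulty to disappear when the support is known.
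In the main infinite-dimensional examples, it does not.
The method of \cite{Jaffe} derives limit theorems from continuity of the clustering map.
Our next result shows that, along a line segment of measures with a common support, the medoid map can be as irregular as any Borel function.

\begin{theorem}\label{thm:borel}
Suppose that the complete separable space $(\X,d)$ contains an isometric copy of a closed convex subset of a Banach space, and that this subset is not Heine--Borel.
Fix $k\in\N$, $p\ge1$, and a Borel function $f:[0,1]\to[-1,1]$.
Then there exist a finite measure $\nu$ with bounded support, distinct atoms $y,z$ of $\nu$, a set $H$ of $k-1$ points, and constants $r,\lambda>0$ with the following property.
For every $\theta\in[0,1]$, the distribution
\[
\mu_\theta:=\frac{\nu+\theta\delta_z}{\nu(\X)+\theta}
\]
has exactly one set of medoids, this set has the form $H\cup\{x_\theta\}$, and
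\[
d(y,x_\theta)=r+\lambda f(\theta).
\]
If $k\ge2$, then also $d(y,H)=r$ and $d(z,x_\theta)<d(z,H)$.

In particular, let $f$ be $-1$ on the rationals and $1$ elsewhere.
Then no estimator is consistent for the set of medoids at every $\mu_\theta$.
If $k\ge2$, no sequence of tests decides consistently, at every $\mu_\theta$, whether $y$ and $z$ belong to the same cluster.
\end{theorem}

The hypothesis holds for every infinite-dimensional separable Banach space.
It also holds for the Wasserstein space $\mathcal P_q(\R^m)$, for all $m\in\N$ and $1\le q<\infty$.
Indeed, that space contains $\mathcal P_q(\R)$, which quantile functions identify with the cone of non-decreasing functions in $L^q(0,1)$, and the unit vectors $j^{1/q}\mathbf 1_{(1-1/j,1)}$ of this cone have no convergent subsequence.

As a statistical experiment, $\{\mu_\theta\}$ is just coin tossing.
The number of observations equal to $z$ is sufficient, and it estimates $\theta$ at rate $n^{-1/2}$.
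Nevertheless, for $k\ge 2$, the parameters at which two fixed atoms are clustered together can form any prescribed Borel set.

Finally, we compute the exact size of the unavoidable error in the simplest case.

\begin{theorem}\label{thm:minimax}
Let $k=1$ and $p=2$, and let $\mathcal M$ be the class of probability measures $\mu$ on the closed unit ball of $\ell^2$ with a unique medoid $x_\mu$.
Then, with the infimum taken over all sequences of $\ell^2$-valued estimators,
\[
\inf_{\{T_n\}}\ \sup_{\mu\in\mathcal M}\ \limsup_{n\to\infty}\ \E_\mu\|T_n-x_\mu\|=1.
\]
\end{theorem}

The value $1$ is attained by $T_n=0$.
So, although $\mu$ is held fixed as $n\to\infty$, no procedure does better in the worst case than ignoring the data.

\subsection{Related literature}\label{subsec:lit}

Arias-Castro and Jiang \cite{AJ} proved consistency of $k$-medoids under compactness assumptions; see also \cite{BS} for $k=1$.
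The first version \cite{JaffeV1} of \cite{Jaffe} treats Heine--Borel spaces.
In arbitrary separable spaces, Evans and Jaffe \cite{EJ} (for $k=1$) and Jaffe \cite{JaffeV1} show that every subsequential limit of empirical medoids is a set of population medoids, but they do not assert that such limits exist.
Our results do not conflict with the general result \cite[Theorem~1]{Jaffe}.
Its hypothesis on the feasible sets holds for medoids when $\supp(\mu)$ is $\tau$-closed, and we show that such a restriction cannot simply be dropped.

Other known failures of consistency can be repaired by changing the procedure.
Blanchard, Jaffe, and Zhivotovskiy \cite{BJZ} show that $k$-means can be inconsistent under infinite variance, and they recover forms of consistency by imposing balance constraints.
Nearest-neighbor classification can fail in infinite dimensions, but Hanneke, Kontorovich, Sabato, and Weiss \cite{HKSW} give a rule that is consistent in every separable metric space.
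No such repair exists for medoids.

The principle that a consistently estimable parameter must be a pointwise limit of continuous functions goes back to Le Cam and Schwartz \cite{LS}.
See also Cover \cite{Cover} on testing whether a mean is rational, and Dembo and Peres \cite{DP}.
The closest precedent we know for Theorem~\ref{thm:borel} is due to Kaufman \cite{Kaufman}.
By renorming a Banach space, he realizes analytic sets as the sets of points having a nearest point in a non-reflexive subspace.
In our setting the metric is given, the minimizer must always exist and be unique, and one measure must generate both the objective and the feasible set.

\medskip
Section~\ref{sec:prelim} collects the tools we need.
Section~\ref{sec:map} contains the deterministic constructions, and Section~\ref{sec:prob} deduces the theorems from them.
One estimate for convex functions is left to the appendix.

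\section{Preliminaries}\label{sec:prelim}

We write $B_r(x)$ and $\bar B_r(x)$ for open and closed balls, and $\dist(A,A')$ for the infimum of distances between points of two sets.
Multiplying a measure by a positive constant does not change its medoids, so we work freely with finite measures.
We abbreviate $F_\nu(x):=W_p(\{x\},\nu)$.
If $K$ has diameter at most $1$ and $\nu'-\nu$ is a non-negative measure on $K$ of mass at most $e$, then
\begin{equation}\label{eqn:perturb}
F_\nu\le F_{\nu'}\le F_\nu+e\quad\text{on }K.
\end{equation}

\subsection{Descriptive set theory}

We use three classical results, which are Theorems~24.14, 7.10, and 13.7 of \cite{Kechris}.
\begin{itemize}
\item \emph{Baire.} On a non-empty Polish space, a pointwise limit of continuous real functions has a point of continuity.
\item \emph{Hurewicz.} A Polish space which is not a countable union of compact sets has a closed subset homeomorphic to $\N^\N$.
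\item \emph{Lusin--Souslin.} Every Borel subset of a Polish space is the image of a closed subset of $\N^\N$ under a continuous bijection.
\end{itemize}
The first gives the following form of the principle in \cite{LS}.

\begin{lemma}\label{lem:baire}
Let $\Theta$ be a non-empty Polish space, and let $\theta\mapsto\mu_\theta$ be a family of probability measures which is continuous in total variation.
Suppose that $\Theta_0\subseteq\Theta$ and its complement are both dense, and let $a<b$.
Then there are no bounded, possibly randomized, statistics $V_n=V_n(Y_1,\ldots,Y_n)$ with
\[
\limsup_{n\to\infty}\E_\theta V_n\le a\ \text{ for all }\theta\in\Theta_0,
\qquad
\liminf_{n\to\infty}\E_\theta V_n\ge b\ \text{ for all }\theta\notin\Theta_0.
\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto\E_\theta V_n$ is continuous, since $\|\mu^{\otimes n}-\mu'^{\otimes n}\|_{\rm TV}\le n\|\mu-\mu'\|_{\rm TV}$.
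Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on a neighborhood of $(-\infty,a]$, and equal to $1$ on a neighborhood of $[b,\infty)$.
Then $\chi(\E_\theta V_n)$ would converge pointwise to the indicator of $\Theta\setminus\Theta_0$, which is nowhere continuous.
\end{proof}

Our usual parameter space is the Cantor set $\Sigma:=\{\omega\in\{0,1\}^\N:\omega_1=1\}$.
We write $\Sfin$ for the set of its elements with finitely many ones; this set and its complement are dense.

\subsection{Reduction to one center}

\begin{lemma}\label{lem:reduction}
Suppose that $\X$ is infinite and $k\in\N$.
There is $\varepsilon\in(0,1]$ such that every non-empty closed set $K$ of diameter at most $\varepsilon$ admits a set $H$ of $k-1$ points, each at distance more than $\varepsilon$ from $K$, with the following property.
For every probability measure $\mu$ on $K$ and every non-empty $R\subseteq K$, the measure $\mu^H:=\frac1k(\mu+\sum_{h\in H}\delta_h)$ satisfies
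\[
C_p(\mu^H,k,R\cup H)=\{H\cup\{x\}:x\text{ minimizes }F_\mu\text{ over }R\}.
\]
\end{lemma}

\begin{proof}
Fix $k$ distinct points, and take $\varepsilon\le1$ so that their mutual distances exceed $3\varepsilon$.
At most one of them is within $\varepsilon$ of $K$, so we can let $H$ consist of $k-1$ of them which are not.
For $x\in R$, the set $H\cup\{x\}$ has cost $F_\mu(x)/k\le\varepsilon^p/k$.
Any other feasible set omits a point of $H$ or contains no point of $R$, and in either case its cost exceeds $\varepsilon^p/k$.
\end{proof}

Note that $\supp(\mu^H)=\supp(\mu)\cup H$, and likewise for $\supp^\tau$.

\section{Analysis of the medoid map}\label{sec:map}

\subsection{Spaces which are not Heine--Borel}

We first look for a non-compact region in which a new atom, however light, beats all the existing atoms as a center.

\begin{definition}
A non-zero, finitely supported measure $\nu$ \emph{surrounds} a point $a$ if $F_\nu(a)<F_\nu(z)$ for every $z\in\supp(\nu)$.
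\end{definition}

\begin{lemma}\label{lem:exponent}
If $\nu$ surrounds $a$ for the exponent $1$, then for each $p\ge1$ some measure with the same support surrounds $a$ for the exponent $p$.
\end{lemma}

\begin{proof}
Write $\nu=\sum_iw_i\delta_{z_i}$ with $w_i>0$, and note that $a\ne z_i$.
Set $w_i':=w_i/d^{p-1}(a,z_i)$.
The inequality $s^p-t^p\ge pt^{p-1}(s-t)$ gives, for each $j$,
\[
\sum_iw_i'\big(d^p(z_j,z_i)-d^p(a,z_i)\big)\ge p\sum_iw_i\big(d(z_j,z_i)-d(a,z_i)\big)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tripod}
Suppose that $\X$ is geodesic, has at least two points, and has no geodesic segment containing a ball.
Then for every $\varepsilon>0$, some point $a$ is surrounded by a measure supported in $B_\varepsilon(a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exponent} we may take $p=1$.
Let $G$ be a segment of positive length with midpoint $b$.
Choose a point outside $G$ which is closer to $b$ than the endpoints of $G$ are.
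Follow a geodesic from $b$ to that point, and keep the part after its last visit to $G$.
This gives a unit-speed geodesic $\sigma:[0,s]\to\X$ such that $\sigma(0)\in G$ is not an endpoint of $G$, and $\sigma(t)\notin G$ for $t>0$.

Choose $z,z'\in G$ at distance $r$ on either side of $\sigma(0)$, where $0<2r<\min\{s,\varepsilon\}$, and set
\[
I:=\{x\in\X:d(z,x)+d(x,z')=2r\}.
\]
This set is closed and contains $\sigma(0)$.
Each of its points is within $r$ of $z$ or $z'$, so $I\subseteq\bar B_{2r}(\sigma(0))$.
Hence $\sigma$ has a last point $a=\sigma(t_1)$ in $I$, with $t_1<s$.
Either $a=\sigma(0)$ or $a\notin G$, so $a\notin\{z,z'\}$.
For $t$ slightly larger than $t_1$, the point $y:=\sigma(t)$ therefore satisfies
\[
y\notin I\qquad\text{and}\qquad d(y,a)<\min\{d(y,z),d(y,z'),\varepsilon\}.
\]
Put $\nu:=\delta_z+\delta_{z'}+\eta\delta_y$ with $\eta>0$.
Then $F_\nu(a)=2r+\eta d(a,y)$ is less than $F_\nu(z)$ and $F_\nu(z')$.
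For small $\eta$ it is also less than $F_\nu(y)=d(y,z)+d(y,z')$, since the latter exceeds $2r$.
\end{proof}

\begin{lemma}\label{lem:surround}
Suppose that $\X$ is geodesic and not Heine--Borel.
Then for every $\varepsilon>0$, some point $a$ with no compact neighborhood is surrounded by a measure supported in $B_\varepsilon(a)$.
\end{lemma}

\begin{proof}
If no point has a compact neighborhood, this follows from Lemma~\ref{lem:tripod}, because segments are compact.
So suppose that some point $o$ has a compact neighborhood.
Again we may take $p=1$.

Take a bounded sequence with no convergent subsequence, and let $\gamma_j:[0,1]\to\X$ be constant-speed geodesics from $o$ to its terms.
Passing to a subsequence, their lengths converge to some $L>0$.
By a diagonal argument, we may also assume that for each rational $t\in[0,1]$ the sequence $\{\gamma_j(t)\}_j$ either converges or has no convergent subsequence.
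Call $t$ \emph{divergent} in the second case.
Thus $1$ is divergent, and we let $t_0$ be the infimum of the divergent rationals.

Since $o$ has a compact neighborhood, $t_0>0$.
The $\gamma_j$ are uniformly Lipschitz and $\X$ is complete, so $\{\gamma_j(t)\}_j$ converges for every $t\le t_0$.
In particular, $a:=\lim_j\gamma_j(t_0)$ exists, and there are divergent $t>t_0$ arbitrarily close to $t_0$.
For such $t$ we have $d(a,\gamma_j(t))\to L(t-t_0)$, so $a$ has no compact neighborhood.

Fix a divergent $t<2t_0$ with $r:=L(t-t_0)<\varepsilon$, and set $z:=\lim_j\gamma_j(2t_0-t)$ and $y_j:=\gamma_j(t)$.
Then
\[
d(z,a)=r,\qquad d(a,y_j)\to r,\qquad d(z,y_j)\to2r.
\]
By completeness $\{y_j\}_j$ is not totally bounded, so along a subsequence its terms have mutual distances at least some $\delta>0$.
Fix $0<\eta<\min\{2,\delta/r\}$ and let $\nu_j:=(2-\eta)\delta_z+\delta_{y_j}+\delta_{y_{j+1}}$.
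As $j\to\infty$, we have $F_{\nu_j}(a)\to(4-\eta)r$ and $F_{\nu_j}(z)\to4r$, while
\[
\liminf_{j\to\infty}\min\{F_{\nu_j}(y_j),F_{\nu_j}(y_{j+1})\}\ge(4-2\eta)r+\delta>(4-\eta)r.
\]
So $\nu_j$ has the required properties for large $j$.
\end{proof}

Near such a point there are infinitely many separated paths along which the objective can be adjusted continuously.

\begin{proposition}\label{prop:paths}
Suppose that $\X$ is geodesic and not Heine--Borel, and let $0<\varepsilon\le1$.
Then there exist a non-zero measure $\nu$ with finite support $Z$, continuous paths $\sigma_j:[0,1]\to\X$ with images $\Gamma_j$ for $j\ge0$, and numbers $\delta>0$ and $\alpha<\beta$ such that:
\begin{itemize}
\item[(a)] $Z$ and all the $\Gamma_j$ lie in a closed ball $K$ of radius $\varepsilon/2$;
\item[(b)] $\dist(\Gamma_i,\Gamma_j)\ge\delta$ for $i\ne j$;
\item[(c)] $F_\nu(\Gamma_j)\supseteq[\alpha,\beta]$ for every $j$;
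\item[(d)] $F_\nu(z)>\beta$ for every $z\in Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Get $a$ and $\nu$ from Lemma~\ref{lem:surround} with $\varepsilon/2$ in place of $\varepsilon$, and let $K:=\bar B_{\varepsilon/2}(a)$.
Choose $0<r<\varepsilon/2$ with
\begin{equation}\label{eqn:margin}
\sup_{\bar B_r(a)}F_\nu<\min_ZF_\nu.
\end{equation}
The ball $\bar B_{r/2}(a)$ is not totally bounded, so it contains points $v_0,v_1,\ldots$ with mutual distances at least $3\delta$, where $0<3\delta\le r$.
Fix $z\in Z$.
By \eqref{eqn:margin} we have $z\notin\bar B_r(a)$, hence $d(v_j,z)>r/2>\delta$.
Let $\sigma_j$ traverse the initial piece of length $\delta$ of a geodesic from $v_j$ to $z$.
Then $\Gamma_j\subseteq\bar B_r(a)$, and (a) and (b) hold.

Pass to a subsequence along which $F_\nu(\sigma_j(0))$, $F_\nu(\sigma_j(1))$, and $d(v_j,z)$ converge, and call the last limit $\ell$.
Replacing $\nu$ by $\nu+\eta\delta_z$ changes the difference of the first two limits by $\eta(\ell^p-(\ell-\delta)^p)\ne0$, and it preserves \eqref{eqn:margin} for small $\eta>0$.
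So we may assume that these two limits differ.
Choose $\alpha<\beta$ strictly between them.
After discarding finitely many paths, (c) follows from the intermediate value theorem, and then (d) follows from \eqref{eqn:margin}.
\end{proof}

\subsection{Families with varying support}

The next construction adds light atoms in pairs, one on $\Gamma_0$ and a slightly better one on a new path.
At each finite stage the medoid is off $\Gamma_0$.
In the limit, however, only the atoms on $\Gamma_0$ have an accumulation point, and that point is the medoid.

\begin{proposition}\label{prop:cantor}
Suppose that (a)--(d) of Proposition~\ref{prop:paths} hold with $\varepsilon\le1$.
Then there are probability measures $\{\mu_\omega\}_{\omega\in\Sigma}$ on $K$, continuous in total variation, such that each $\mu_\omega$ has countable support and a unique $(1,p)$-medoid $x_\omega$, and
\[
x_\omega\in\bigcup_{j\ge1}\Gamma_j\ \text{ if }\omega\in\Sfin,
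\qquad
x_\omega\in\Gamma_0\ \text{ if }\omega\notin\Sfin.
\]
\end{proposition}

\begin{proof}
Put $\rho:=(\beta-\alpha)/4$.
By (c) and continuity, there is a closed interval $J_0\subseteq[0,1]$ which $F_\nu\circ\sigma_0$ maps onto $[\alpha+\rho,\beta-\rho]$.
A \emph{state} is a triple $(\nu',J,e)$, consisting of a finitely supported measure $\nu'\ge\nu$ on $K$, a closed interval $J\subseteq J_0$, and a number $e>0$, such that
\begin{itemize}
\item[(S1)] $(\nu'-\nu)(K)+e\le\rho$;
\item[(S2)] $F_{\nu'}\circ\sigma_0$ is not constant on $J$;
\item[(S3)] $\max_JF_{\nu'}\circ\sigma_0+e<\min_{\supp(\nu')}F_{\nu'}$.
\end{itemize}
The number $e$ will bound all the mass added later.
By (d), the triple $(\nu,J_0,\rho)$ is a state.

We describe how to \emph{extend} a state $(\nu',J,e)$ at time $j\ge1$.
Write $F:=F_{\nu'}$ and $g:=F\circ\sigma_0$, and choose $x\in\sigma_0(J)$ with $F(x)=\max_Jg$.
By (S2), there is a closed interval $J'\subseteq J$, at most half as long as $J$, on which $g$ is non-constant and $\max_{J'}g<F(x)$.
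(Take a subinterval mapped onto the lower half of $g(J)$, and keep a half of it on which $g$ is non-constant.)
By (S1), \eqref{eqn:perturb}, and (c), we have $g(J)\subseteq[\alpha+\rho,\beta]\subseteq F(\Gamma_j)$.
So we can choose $y\in\Gamma_j$ with
\begin{equation}\label{eqn:chain}
\min_{J'}g<\max_{J'}g<F(y)<F(x)<\min_{\supp(\nu')}F,
\end{equation}
where the last inequality comes from (S3).
Choose $\eta>0$ so that $3\eta$ is less than $e$, less than $2^{-j}$, and less than each gap in \eqref{eqn:chain}.
The extension is $(\nu'',J',\eta)$, where
\[
\nu'':=\nu'+\eta(\delta_x+\delta_y).
\]
It satisfies (S1) because $3\eta<e$.
Since $F\le F_{\nu''}\le F+2\eta$ on $K$, it follows from \eqref{eqn:chain} that (S2) and (S3) hold and that $y$ is the unique medoid of $\nu''$.

Given $\omega\in\Sigma$, start from $(\nu,J_0,\rho)$.
At time $j$, extend the state if $\omega_j=1$ and leave it unchanged otherwise, making all choices depend only on $\omega_1,\ldots,\omega_j$.
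The measures increase to a limit $\nu_\omega$, and we let $\mu_\omega$ be its normalization.
The mass added after time $j$ is at most $2^{-j}$, so $\omega\mapsto\mu_\omega$ is continuous in total variation.

If $\omega\in\Sfin$, the unique medoid is the point $y$ of the last extension.
If $\omega\notin\Sfin$, the intervals shrink to a point $s_*$, and the points $x$ of the successive extensions converge to $x_*:=\sigma_0(s_*)$.
By (b), the points $y$ have no accumulation point.
Thus $\supp(\nu_\omega)$ consists of its atoms and $x_*$.
Each atom $v$ lies in $\supp(\nu')$ for some state $(\nu',J,e)$ of the construction.
We have $s_*\in J$, and the mass added after that state is at most $e$.
So \eqref{eqn:perturb} and (S3) give
\[
F_{\nu_\omega}(x_*)\le F_{\nu'}(x_*)+e<F_{\nu'}(v)\le F_{\nu_\omega}(v).
\]
Hence $x_*\in\Gamma_0$ is the unique medoid.
\end{proof}

\begin{proposition}\label{prop:cantor-weak}
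Suppose that (a)--(d) of Proposition~\ref{prop:paths} hold with $\varepsilon\le1$, and let $\tau$ be a weak convergence.
Then there are distinct points $u_0,u\in K$ and probability measures $\{\mu_\omega\}_{\omega\in\Sigma}$ on $K$, with countable supports and continuous in total variation, such that the unique minimizer of $F_{\mu_\omega}$ over $\supp^\tau(\mu_\omega)\subseteq K$ is $u_0$ if $\omega\in\Sfin$ and $u$ otherwise.
\end{proposition}

\begin{proof}
For $j\ge1$ choose $u_j\in\Gamma_j$ with $F_\nu(u_j)=\beta$.
By (W1), after passing to a subsequence, $u_j\to u$ in $\tau$ and $d(u_j,z)$ converges for each $z\in Z$.
By (W2), $u\in K$.
By (b) the sequence does not converge in $d$, so (W2) and (W3) give $d(u,z)<\lim_jd(u_j,z)$ for each $z\in Z$.
Hence $F_\nu(u)<\beta$, and by (c) there is $u_0\in\Gamma_0$ with
\[
F_\nu(u)<F_\nu(u_0)<\beta.
\]
Take $\eta>0$ with $2\eta$ less than both gaps, and let $\mu_\omega$ be the normalization of
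\[
\nu+\eta\delta_{u_0}+\eta\sum_{j\ge1}\omega_j2^{-j}\delta_{u_j}.
\]
By \eqref{eqn:perturb} and (d), the point $u$ has strictly smaller cost than $u_0$, which has strictly smaller cost than every other atom.
If $\omega\in\Sfin$, then $\supp^\tau(\mu_\omega)$ is the finite set of atoms.
Otherwise, it is the set of atoms together with $u$: this set is $\tau$-compact, hence $\tau$-closed, and $u$ is a $\tau$-limit of atoms.
\end{proof}

\subsection{Families with fixed support}

We now construct the measures of Theorem~\ref{thm:borel}.
A closed set $P$ will index the graph of $f$.
We shrink $P$ and displace each of its points within a three-dimensional subspace.
Two coordinates of the displacement make the cost of the point indexed by $s$ an affine function of $(s-\theta)^2$, and the third records $f(s)$.
The displaced points carry mass and so affect one another's costs, which is why a fixed-point argument is needed.

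\begin{proposition}\label{prop:borel}
The assertions in the first paragraph of Theorem~\ref{thm:borel} hold.
\end{proposition}

\begin{proof}
Let $C$ be the given convex subset of a Banach space $\Ban$, regarded as a real space.
Its copy in $\X$ is complete, hence closed, so we may work in $C$.
Since $C$ is not Heine--Borel, it is not finite-dimensional.
After a translation, there are thus a three-dimensional subspace $E$ and $r>0$ with $E\cap\bar B_{kr}(0)\subseteq C$.

\medskip\noindent\emph{Step 1: a finite configuration.}
The norm of $E$ is differentiable almost everywhere, and its derivatives span $E^*$.
Indeed, its derivative $g$ at a point $w$ satisfies $g(v)\ge\|w\|-\|v-w\|$, which is positive when $v\ne0$ and $w$ is close to $v$.
Choose unit vectors $v_1,v_2,v_3\in E$ at which the derivatives $g_1,g_2,g_3$ exist and are linearly independent.
Set
\[
y:=rv_1,\qquad H:=\{jy:2\le j\le k\},\qquad z:=\tfrac r4v_2,\qquad z':=\tfrac r4v_3.
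\]

By Lemma~\ref{lem:tripod}, some $a\in E$ is surrounded by a probability measure $\nu_1$ supported in $E\cap B_{r/12}(a)$.
These are open conditions on $a$, so we may assume that the norm of $E$ is differentiable at $a-v$ for every atom $v$.
Translating $a$ and $\nu_1$, we may also assume $a=0$.
The values of $F_{\nu_1}$ at $z$ and $z'$ are at least $(r/6)^p>F_{\nu_1}(0)$.
So for small $\eta>0$, the normalization $\nu_0$ of $\nu_1+\eta(\delta_z+\delta_{z'})$ surrounds $0$.
Its support $Z$ lies in $E\cap\bar B_{r/4}(0)$.

Define $\Phi:\Ban\to\R^3$ by
\[
\Phi(x):=\big(F_{\nu_0}(x)-F_{\nu_0}(0),\ \|x-z\|^p-\|z\|^p,\ \|x-y\|-r\big).
\]
Its restriction to $E$ has a derivative $D:E\to\R^3$ at $0$.
Up to non-zero factors, the rows of $D$ are
\[
(F_{\nu_1}|_E)'(0)-\eta p(r/4)^{p-1}(g_2+g_3),\qquad g_2,\qquad g_1.
\]
These are independent for all but at most one $\eta$, so we fix a small $\eta$ for which $D$ is invertible.
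The components of $\Phi$ are convex and Lipschitz on bounded sets.
Lemma~\ref{lem:convex} in the appendix therefore gives $0<\rho\le r/2$ such that
\begin{equation}\label{eqn:strict}
\big\|D^{-1}\big(\Phi(x+v)-\Phi(x)\big)-v\big\|\le\tfrac14\|v\|
\end{equation}
for all $x\in\Ban$ and $v\in E$ with $\|x\|,\|v\|\le2\rho$.

Let $\nu_*:=\nu_0+\sum_{h\in H}\delta_h$ and $Q:=Z\cup H\cup\{0,y\}$.
We claim that
\begin{equation}\label{eqn:finite}
C_p(\nu_*,k,Q)=\{H\cup\{0\}\}.
\end{equation}
The set $H\cup\{0\}$ has cost $F_{\nu_0}(0)\le(r/4)^p$.
A feasible set omitting a point of $H$ has cost at least $r^p$, and one disjoint from $Z\cup\{0\}$ has cost at least $(3r/4)^p$.
The remaining feasible sets are $H\cup\{v\}$ with $v\in Z$, and they have cost $F_{\nu_0}(v)>F_{\nu_0}(0)$.

\medskip\noindent\emph{Step 2: indexing the graph of $f$.}
Let $C_1:=C\cap\bar B_1(0)$.
This set is not compact, since a homothety about $0$ maps any bounded subset of $C$ into it.
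No compact subset of $C_1$ has a relative interior point, since a homothety about that point would map all of $C_1$ into the subset.
By the Baire category theorem, $C_1$ is not a countable union of compact sets.
Now apply the Hurewicz theorem to $C_1$ and the Lusin--Souslin theorem to the graph of $f$.
We obtain a closed set $P\subseteq C_1$ and a continuous bijection $s:P\to[0,1]$ such that $f\circ s$ is continuous.
Fix a probability measure $\pi$ with support $P$.

\medskip\noindent\emph{Step 3: the displacement.}
Let $U$ be the set of continuous maps $u:P\to E$ with $\|u\|_\infty\le\rho$, which is complete in the uniform metric.
For $0<\lambda\le\min\{\rho,1/2\}$ and $u\in U$, set
\[
x_u(\zeta):=u(\zeta)+\lambda\zeta,\qquad\zeta\in P.
\]
This point has norm at most $2\rho$.
It lies in $C$, being the midpoint of $2u(\zeta)\in C$ and $2\lambda\zeta\in C$.
Define
\begin{align*}
G_u(x)&:=d^p(y,H\cup\{x\})+\int_P\|x-x_u(\zeta')\|^p\diff\pi(\zeta'),\\
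\Psi_u(\zeta)&:=\big(\lambda s(\zeta)^2-G_u(x_u(\zeta)),\ -2s(\zeta),\ f(s(\zeta))\big),\\
(\mathcal Tu)(\zeta)&:=u(\zeta)-D^{-1}\Phi(x_u(\zeta))+\lambda D^{-1}\Psi_u(\zeta).
\end{align*}
Then $\mathcal Tu$ is a continuous map from $P$ to $E$.
The function $(x,u)\mapsto G_u(x)$ is bounded and Lipschitz on $\bar B_{2\rho}(0)\times U$, uniformly in $\lambda$.
Also, $\Phi$ is Lipschitz on $\bar B_{2\rho}(0)$ and vanishes at $0$.
Together with \eqref{eqn:strict}, this gives a constant $M$, independent of $\lambda$, such that
\[
\|\mathcal Tu-\mathcal Tu'\|_\infty\le\big(\tfrac14+M\lambda\big)\|u-u'\|_\infty
\qquad\text{and}\qquad
\|\mathcal T0\|_\infty\le M\lambda.
\]
If $M\lambda\le\min\{1/4,\rho/2\}$, then $\mathcal T$ maps $U$ into itself with Lipschitz constant $1/2$.
It thus has a fixed point $u$, and $\|u\|_\infty\le2M\lambda$.
For this $u$, write $x:=x_u$ and $G:=G_u$.
Then $\|x(\zeta)\|\le(2M+1)\lambda$, and the fixed-point equation reads
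\begin{equation}\label{eqn:tuned}
\begin{aligned}
F_{\nu_0}(x(\zeta))+\lambda G(x(\zeta))&=F_{\nu_0}(0)+\lambda^2s(\zeta)^2,\\
\|x(\zeta)-z\|^p&=\|z\|^p-2\lambda s(\zeta),\\
\|x(\zeta)-y\|&=r+\lambda f(s(\zeta)).
\end{aligned}
\end{equation}

The set $x(P)$ is closed.
To see this, suppose $x(\zeta_n)\to w$.
Since $E$ is finite-dimensional, $u(\zeta_n)$ converges along a subsequence.
Along it, $\zeta_n=(x(\zeta_n)-u(\zeta_n))/\lambda$ converges to some $\zeta\in P$, and $w=x(\zeta)$ by continuity.
It follows that the image measure $x_\#\pi$ has support exactly $x(P)$.

\medskip\noindent\emph{Step 4: the medoids.}
Define $\nu:=\lambda^{-1}\nu_*+\delta_y+x_\#\pi$.
Then $\mu_\theta$ is proportional to
\[
\kappa_\theta:=\nu_*+\lambda(\delta_y+x_\#\pi+\theta\delta_z),
\]
whose support is $Z\cup H\cup\{y\}\cup x(P)$ for every $\theta$.
For small $\lambda$, the set $x(P)$ is disjoint from $Z\cup H\cup\{y\}$.
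Given a feasible set $S$, let $\bar S\subseteq Q$ be obtained by replacing its points in $x(P)$ by $0$.
Then $|W_p(S,\kappa_\theta)-W_p(\bar S,\nu_*)|=O(\lambda)$, uniformly in $S$ and $\theta$.
Since $Q$ is finite, \eqref{eqn:finite} shows that, for small $\lambda$, every set of the form $H\cup\{x(\zeta)\}$ has strictly smaller cost than every feasible set not of this form.

For small $\lambda$, all points of $Z\cup x(P)$ are also strictly closer to $x(\zeta)$ than to any point of $H$.
So \eqref{eqn:tuned} gives
\begin{align*}
W_p(H\cup\{x(\zeta)\},\kappa_\theta)
&=F_{\nu_0}(x(\zeta))+\lambda G(x(\zeta))+\lambda\theta\|x(\zeta)-z\|^p\\
&=F_{\nu_0}(0)+\lambda\theta\|z\|^p-\lambda^2\theta^2+\lambda^2\big(s(\zeta)-\theta\big)^2.
\end{align*}
The unique minimizer is $\zeta=s^{-1}(\theta)$.
With $x_\theta:=x(s^{-1}(\theta))$, the last line of \eqref{eqn:tuned} becomes $d(y,x_\theta)=r+\lambda f(\theta)$.
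If $k\ge2$, then $d(y,H)=\|2y-y\|=r$, and $d(z,x_\theta)<d(z,H)$ because $z\in Z$.
\end{proof}

\section{Probabilistic results}\label{sec:prob}

\subsection{Consistency in geodesic spaces}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{(i) implies (ii).}
We include a short proof of this known fact.
Let $R:=\supp(\mu)$, and let $m$ be the infimum of the population problem.
If $\#R\le k$, then $R$ is the only set of medoids of $\mu$, and eventually of $\bar\mu_n$, so assume $\#R>k$.
Almost surely, the data form a dense subset of $R$, and $\bar\mu_n\to\mu$ weakly with convergence of $p$th moments.
Fix such an outcome and any $S_n\in\Cmed_{k,p}(\bar\mu_n)$.

Every feasible $S'\subseteq R$ is the $\dH$-limit of sets $S_n'$ which are feasible for $\bar\mu_n$.
By Minkowski's inequality, $W_p(\,\cdot\,,\bar\mu_n)^{1/p}$ is $1$-Lipschitz for $\dH$, so $W_p(S_n',\bar\mu_n)\to W_p(S',\mu)$.
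Therefore $\limsup_nW_p(S_n,\bar\mu_n)\le m$.

List each $S_n$ as a $k$-tuple, with repetitions if needed.
Any subsequence has a further subsequence along which each coordinate either converges in $R$ or tends to infinity.
Let $S$ be the set of limits.
Along this subsequence, $d(y_n,S_n)\to d(y,S)$ whenever $y_n\to y$, where $d(y,\varnothing):=\infty$.
Skorokhod's representation and Fatou's lemma give $W_p(S,\mu)\le m$, so $S$ is non-empty and optimal.
Moreover $\#S=k$, since otherwise adding a point of $R\setminus S$ would strictly lower the cost.
Hence no coordinate tends to infinity, and $\dH(S_n,S)\to0$ along the subsequence.
This proves (ii).

\emph{(ii) implies (iii).}
Let $T_n$ be the solution of \eqref{eqn:emp} whose index set comes first in a fixed ordering.

\emph{(iii) implies (i).}
Suppose that $\X$ is not Heine--Borel.
Take $\varepsilon$ from Lemma~\ref{lem:reduction}, apply Propositions~\ref{prop:paths} and~\ref{prop:cantor}, and let $H$ be the set that Lemma~\ref{lem:reduction} associates with $K$.
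Each $\mu_\omega^H$ has bounded, countable support and the unique set of medoids $S_\omega:=H\cup\{x_\omega\}$.
The function
\[
\psi(S):=\min\{\delta,\varepsilon,\dist(S,\Gamma_0)\}
\]
is bounded and $\dH$-continuous.
Its value at $S_\omega$ is $\min\{\delta,\varepsilon\}$ for $\omega\in\Sfin$ and $0$ otherwise.
An estimator as in (iii) would satisfy $\E_\omega\psi(T_n)\to\psi(S_\omega)$ for every $\omega$, contradicting Lemma~\ref{lem:baire}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Repeat the last argument with Proposition~\ref{prop:cantor-weak} in place of Proposition~\ref{prop:cantor}.
The unique element of $C_p(\mu_\omega^H,k,\supp^\tau(\mu_\omega^H))$ is $H\cup\{u_0\}$ for $\omega\in\Sfin$ and $H\cup\{u\}$ otherwise.
The function $\psi(S):=\min\{1,d(u,S)\}$ is positive at the first set and zero at the second.
So consistency at every $\mu_\omega^H$ would contradict Lemma~\ref{lem:baire}.
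\end{proof}

\subsection{Inconsistency with known support}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
By Proposition~\ref{prop:borel}, only the final paragraph remains.
For the stated $f$, the function $\psi(S):=\min\{r,d(y,S)\}$ takes the value $r-\lambda$ at $H\cup\{x_\theta\}$ when $\theta$ is rational, and the value $r$ otherwise.
Lemma~\ref{lem:baire}, with $\Theta=[0,1]$ and $V_n=\psi(T_n)$, rules out a consistent estimator.
If $k\ge2$, the nearest medoid to $z$ is always $x_\theta$, and the nearest medoid to $y$ is $x_\theta$ exactly when $\theta$ is rational.
The same lemma, applied to the outcomes of the tests, rules out a consistent sequence of tests.
\end{proof}

\begin{remark}
Asking only for weak convergence of the estimates does not help.
Let $\X$ be an infinite-dimensional separable Banach space, let $k=1$, and suppose that $\phi(T_n)\to\phi(x_\theta)$ in probability for every $\theta$ and every continuous linear functional $\phi$.
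Taking expectations of truncations shows that each $\theta\mapsto\phi(x_\theta)$ is a pointwise limit of continuous functions.
The norm is a countable supremum of such functionals, so $f$ is of Baire class at most two.
But $f$ can be any Borel function with values in $[-1,1]$, and some of these are not of that class.
\end{remark}

\begin{remark}
Regard the common support of the $\mu_\theta$ as a metric space in its own right.
It is bounded, complete, and separable, and in it the medoids of $\mu_\theta$ are the ordinary $(k,p)$-means.
So the geometric hypothesis of \cite[Theorem~1]{Jaffe} cannot be replaced by existence and uniqueness of the optimal centers, whatever estimator is used.
\end{remark}

\subsection{The asymptotic minimax risk}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The estimator $T_n=0$ gives the upper bound.
Suppose that some estimator has $\limsup_n\E_\mu\|T_n-x_\mu\|\le c<1$ for all $\mu\in\mathcal M$.
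Choose $0<\eta<1/2$ with $c':=(1-2\eta)\sqrt{1-\eta^2}>c$.
Let $e_0,e_1,\ldots$ be orthonormal, and set
\[
\nu:=\delta_{e_0}+\delta_{-e_0},\qquad w_0:=e_0,\qquad w_j:=-\sqrt{1-\eta^2}\,e_0+\eta e_j\quad(j\ge1).
\]
Let $\Gamma_j:=\{tw_j:1-2\eta\le t\le1-\eta\}$.
Since $F_\nu(x)=2+2\|x\|^2$, conditions (a)--(d) of Proposition~\ref{prop:paths} hold with $\varepsilon=1$ after scaling the configuration by $1/2$.
Apply Proposition~\ref{prop:cantor} and scale back.
We obtain measures $\mu_\omega\in\mathcal M$ whose medoids satisfy $\langle x_\omega,e_0\rangle\le-c'$ for $\omega\in\Sfin$ and $\langle x_\omega,e_0\rangle\ge c'$ otherwise.

Let $V_n$ be $\langle T_n,e_0\rangle$ truncated to $[-1,1]$, so that $|V_n-\langle x_\omega,e_0\rangle|\le\|T_n-x_\omega\|$.
Then $\limsup_n\E_\omega V_n\le c-c'<0$ for $\omega\in\Sfin$, and $\liminf_n\E_\omega V_n\ge c'-c>0$ otherwise.
This contradicts Lemma~\ref{lem:baire}.
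\end{proof}

\appendix
\section{An auxiliary analytic result}

The following standard property of convex functions lets us avoid any smoothness assumption on the norm in Theorem~\ref{thm:borel}.

\begin{lemma}\label{lem:convex}
Let $\varphi$ be a convex function on a Banach space $\Ban$ which is Lipschitz on bounded sets.
Suppose that its restriction to a finite-dimensional subspace $E$ is differentiable at $0$, with derivative $g$.
Then for each $\eta>0$ there is $\rho>0$ such that
\[
|\varphi(x+v)-\varphi(x)-g(v)|\le\eta\|v\|
\]
for all $x\in\Ban$ and $v\in E$ with $\|x\|,\|v\|\le\rho$.
\end{lemma}

\begin{proof}
Let $L>0$ be a Lipschitz constant for $\varphi$ on $\bar B_2(0)$.
Choose $t\in(0,1]$ such that $\varphi(te)-\varphi(0)\le t(g(e)+\eta/2)$ for every unit vector $e\in E$, and put $\rho:=\min\{t,\eta t/(4L)\}$.
For $\|x\|\le\rho$ and $0<s\le\rho$, convexity gives
\[
\frac{\varphi(x)-\varphi(x-te)}t\le\frac{\varphi(x+se)-\varphi(x)}s\le\frac{\varphi(x+te)-\varphi(x)}t.
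\]
Replacing $x$ by $0$ changes each outer term by at most $2L\rho/t\le\eta/2$.
So the left term is at least $g(e)-\eta$, and the right term is at most $g(e)+\eta$.
\end{proof}

\end{document}
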